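# A Short Analysis of the C3D Mechanism for Collaborative Normal Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit collaborative normal mean estimation, in which $m$ agents pay for samples from a common normal distribution and may misreport them when sharing. Chen, Zhu and Kandasamy proved that their C3D mechanism is Nash incentive compatible, individually rational, and within a factor 2 of the smallest social penalty. We give a short, self-contained proof of this theorem, with the same mechanism, corruption parameter and strategy space. The main observation is an identity between an agent's penalty and its derivative in her sample size. It shows that the factor 2 follows from the first-order condition of the equilibrium, with no estimate of the corruption parameter. It also reduces the existence of that parameter to one application of Jensen's inequality, and shows that the parameter is unique. A single Bayesian inequality then rules out all deviations.

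## 1 Introduction

Sharing data lets several parties split the cost of collecting it. It also tempts each of them to collect nothing and submit invented data in exchange for the real data of the others. Chen, Zhu and Kandasamy [1] showed how to prevent this without payments when the task is to estimate a normal mean. Their mechanism, C3D, compares an agent's submission with part of the others' data. The larger the discrepancy, the more noise it adds to the rest of the data she receives.

The mechanism is easy to describe, but its analysis in [1] is involved. The noise level is a root of an equation containing the complementary error function, and an agent may deviate in her sample size, her report and her estimator at once.

**Contributions:** We give a simpler proof of the main result, Theorem 1 of [1], for every $m\ge 2$. We recall the model in §2 and the mechanism in §3. The complete proof is in §3.1. We do not treat the separate theorems of [1] on non-Gaussian data and restricted strategy spaces.

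### 1.1 Summary of main results

**Theorem 1 (informal; [1]):** *Under C3D, collecting the recommended amount of data and reporting it honestly is a Nash equilibrium. At this equilibrium no agent would rather work alone, and the social penalty is within a factor 2 of optimal.*

*Proof techniques:* The proof rests on one convex function $L(t)$. In suitable units, it is the penalty of an honest agent who collects $t$ times the recommended amount. Our main identity is
$$L(1)+2L'(1)=\frac3m+(m-2)\,\mathbb E[D^{-2}],$$
where $D$ is an explicit random variable with $D\ge m$. The argument improves on the original in three places.

1. *Efficiency.* At equilibrium $L'(1)=0$, so the identity gives $L(1)<4/m$. The optimum is $2/m$ per agent. The analysis in [1] uses the location of the corruption parameter at this step, and ours does not.
2. *The corruption parameter.* In [1], a root is bracketed using asymptotic expansions of $\operatorname{Erfc}$. Our identity shows that $L'(1)$ is monotone in the parameter, and Jensen's inequality gives its sign at the one point where it is needed. We never estimate $\operatorname{Erfc}$.
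3. *Incentive compatibility.* The proof in [1] solves a minimax problem for each sample size. It finds the Bayes-optimal report and estimator, applies the Hardy–Littlewood inequality, and proves that the Bayes risks converge. It then optimizes the sample size. We count a prior of precision $\varepsilon$ as $\varepsilon$ extra units of data, worth $\varepsilon/m$. This bounds the penalty of every deviation below by $L(1)-\varepsilon/m$ in one step.

### 1.2 Related Work

The model, mechanism and theorem are due to Chen, Zhu and Kandasamy [1]; see also the talk [2]. We keep several of their ideas: normal priors, normality of the posterior despite data-dependent noise, conditioning to compute the honest risk, and convexity in the sample size, with the noise level chosen to satisfy the first-order condition.

We know of no other proof of this theorem. Clinton et al. [3] adapt the corruption step to agents with unequal costs and obtain an $\mathcal O(\sqrt m)$ approximation in that setting. Chen, Clinton and Kandasamy [4] charge for discrepancies through payments. Clinton et al. [5] use a Cramér–von Mises statistic to handle general distributions, with equilibria that are exact given a prior and approximate otherwise.

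Our other tools are classical. Bounding maximum risk by Bayes risk, and reading a conjugate prior as additional data, are textbook devices [6]. We also use the one-dimensional case of Anderson's inequality [7], whose one-line proof we include, and Gaussian integration by parts [8].

## 2 Problem Setup

There are $m\ge2$ agents. Each can draw independent samples from $\mathcal N(\mu,\sigma^2)$ at cost $c>0$ per sample. The values $m,\sigma,c$ are public and $\mu\in\mathbb R$ is unknown.

**Mechanism and strategies:** A mechanism $M$ is a possibly randomized map from the $m$ submitted datasets to allocations $A_1,\dots,A_m$. A strategy of agent $i$ is a triple $s_i=(n_i,f_i,h_i)$. She collects a dataset $X_i$ of $n_i\ge0$ samples, submits a finite dataset $Y_i=f_i(X_i)$, and estimates $\mu$ by $h_i(X_i,Y_i,A_i)$. The maps $f_i$ and $h_i$ are arbitrary measurable functions.

**Agent penalty:** At a strategy profile $s$, the penalty of agent $i$ and the social penalty are
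$$p_i(M,s)=\sup_{\mu\in\mathbb R}\mathbb E_\mu\big[(h_i(X_i,Y_i,A_i)-\mu)^2\big]+cn_i,\qquad P(M,s)=\sum_{i=1}^m p_i(M,s).$$

**Desiderata:** A mechanism with a recommended profile $s^\star$ should have three properties.

1. *Nash incentive compatibility (NIC):* $p_i(M,s^\star)\le p_i(M,(s_i,s^\star_{-i}))$ for all $i$ and $s_i$.
2. *Individual rationality (IR):* $p_i(M,s^\star)$ is at most any penalty that agent $i$ can achieve alone.
3. *Efficiency:* the ratio $\mathrm{PR}(M,s^\star)=P(M,s^\star)/\inf_{M',s}P(M',s)$ is small. The infimum ignores NIC and IR.

**Benchmarks:** For any prior on $\mu$, an estimate $\hat\mu$ computed from observations $O$ and independent randomness satisfies
$$\sup_\mu\mathbb E_\mu[(\hat\mu-\mu)^2]\ \ge\ \mathbb E[(\hat\mu-\mu)^2]\ \ge\ \mathbb E[\operatorname{Var}(\mu\mid O)].\tag{1}$$
If $O$ consists of $N$ samples and the prior is $\mathcal N(0,\sigma^2/\varepsilon)$, the right side is $\sigma^2/(N+\varepsilon)$. So every estimate based on $N$ samples has maximum risk at least $\sigma^2/N$, read as $\infty$ when $N=0$. Taking $N=\sum_j n_j$ for the second bound, we get
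$$\text{penalty when alone}\ \ge\ \frac{\sigma^2}{n_i}+cn_i\ \ge\ 2\sigma\sqrt c,\qquad P(M',s)\ \ge\ \frac{m\sigma^2}{N}+cN\ \ge\ 2\sigma\sqrt{mc}.\tag{2}$$

## 3 Method and Results

Let $n^\star=\sigma/(m\sqrt c)$ if $m\le4$, and $n^\star=\sigma/\sqrt{cm}$ if $m>4$. As in [1], we treat $n^\star$ as an integer. We write $\bar S$ for the mean of a dataset $S$. The mean of an empty dataset may be taken to be any fixed number.

> **Algorithm 1: $M_{\rm C3D}$ [1].** For each agent $i$, let $Y_{-i}$ be the pooled submissions of the other agents.
>
> If $m\le4$, return $A_i=(Y_{-i},\varnothing,0)$. Otherwise:
>
> 1. Let $Z_i$ be a uniformly random subset of $Y_{-i}$ of size $\min\{|Y_{-i}|,n^\star\}$.
> 2. Set $\eta_i^2=\alpha^2(\bar Y_i-\bar Z_i)^2$.
> 3. Form $Z_i'$ by adding independent $\mathcal N(0,\eta_i^2)$ noise to each point of $Y_{-i}\setminus Z_i$.
> 4. Return $A_i=(Z_i,Z_i',\eta_i^2)$.

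The parameter $\alpha$ is the least root in $(\sqrt{n^\star},\infty)$ of the function $G$ from [1, Eq. (7)]. With the abbreviations $a=\alpha^2/n^\star$ and $z=\sqrt{m/(8a)}$, this function is
$$G(\alpha)=\Big(\frac{4a(m-4)}{m-2}-1\Big)\,4\sqrt{\frac am}\;-\;\Big(\frac{4a(m+1)}{m}-1\Big)\sqrt{2\pi}\,e^{z^2}\operatorname{Erfc}(z).\tag{3}$$

**Recommended strategies:** Let $s_i^\star=(n^\star,\mathrm{id},h^\star)$, where
$$h^\star\big(X_i,Y_i,(Z_i,Z_i',\eta_i^2)\big)=\frac{\sum_{x\in X_i\cup Z_i}x+(1+\eta_i^2/\sigma^2)^{-1}\sum_{x\in Z_i'}x}{|X_i|+|Z_i|+(1+\eta_i^2/\sigma^2)^{-1}|Z_i'|}.$$

**Theorem 1.** *Let $m\ge2$. If $m>4$, then $G$ has exactly one positive root, and this root exceeds $\sqrt{n^\star}$. Thus $M_{\rm C3D}$ is well defined. For every $m\ge2$: (i) $s^\star$ is a Nash equilibrium; (ii) the mechanism is individually rational at $s^\star$; (iii) $\mathrm{PR}(M_{\rm C3D},s^\star)\le2$.*

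### 3.1 Proof of Theorem 1

**When $m\le4$:** Suppose the others follow $s^\star$. Whatever agent $i$ submits, she sees $N=n_i+(m-1)n^\star$ samples. Her penalty is therefore at least
$$\frac{\sigma^2}{N}+cN-c(m-1)n^\star\ \ge\ 2\sigma\sqrt c-c(m-1)n^\star=\Big(1+\frac1m\Big)\sigma\sqrt c.$$
The strategy $s_i^\star$ attains this bound, since it averages $N=\sigma/\sqrt c$ samples. This proves (i). Comparison with (2) gives (ii) and $\mathrm{PR}\le(m+1)/(2\sqrt m)\le5/4$.

**When $m>4$:** Scaling the data by $\lambda>0$ and the cost by $\lambda^2$ multiplies all penalties by $\lambda^2$, and changes neither $n^\star$ nor $G$. We may thus assume $\sigma^2=n^\star$. Then $tn^\star$ samples have total precision (inverse variance) $t$ and cost $t/m$. The two benchmarks in (2) become $2/\sqrt m$ and $2$.

Let $k=m-2$ and $\xi\sim\mathcal N(0,1)$. For $t>0$ and $d\in\mathbb R$, define
$$V_t(d)=\Big(t+1+\frac{k}{1+ad^2}\Big)^{-1},\qquad L(t)=\mathbb E\Big[V_t\big(\xi\sqrt{1+1/t}\,\big)\Big]+\frac tm.$$
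Also put
$$D=m+4a\xi^2,\qquad H(a)=\mathbb E\big[D^{-1}+2D^{-2}\big].$$

**Lemma 2.** *For every $a>0$, the function $L$ is convex on $(0,\infty)$, and*
$$L(1)+2L'(1)=\frac3m+k\,\mathbb E[D^{-2}],\tag{4}$$
$$4L'(1)=kH(a)-\frac{m-4}{m}.\tag{5}$$

*Proof.* With $u=a\xi^2$, we have $L(t)=\mathbb E[1/q(t)]+t/m$, where
$$q(t)=t+1+\frac{kt}{(1+u)t+u},\qquad q'(t)=1+\frac{ku}{((1+u)t+u)^2}.$$
Since $q'$ is nonincreasing, the positive function $q$ is concave. Hence $1/q$ and $L$ are convex. For $t\ge1/2$ we have $q\ge1$ and $1\le q'\le1+k$, so we may differentiate under the expectation.

Let $w=1+2u$, so that $D=2w+k$. Then
$$\frac1{q(1)}=\frac wD=\frac12-\frac{k}{2D},\qquad \frac{2q'(1)}{q(1)^2}=\frac{2w^2+2ku}{D^2}=\frac{wD-k}{D^2}=\frac1{q(1)}-\frac k{D^2}.$$
Taking expectations in the second identity gives (4). The first gives $L(1)=\frac1m+\frac12-\frac k2\mathbb E[D^{-1}]$, and substituting this into (4) gives (5). ∎

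The rest of the proof has four parts.

**1. The parameter $\alpha$ exists and is unique.** We first check that $G(\alpha)=0$ is the equation $L'(1)=0$. Let $I=\mathbb E[D^{-1}]$. We use the standard representation [9, Eq. 7.7.1]
$$e^{z^2}\operatorname{Erfc}(z)=\frac2\pi\int_0^\infty\frac{e^{-z^2y^2}}{1+y^2}\,dy\qquad(z>0).$$
The substitution $x=\sqrt2\,zy$ turns it into $\sqrt{2\pi}\,e^{z^2}\operatorname{Erfc}(z)=4\sqrt{am}\,I$.

Next, integration by parts gives $\mathbb E[\xi g(\xi)]=\mathbb E[g'(\xi)]$ for $g(x)=x/(m+4ax^2)$. Written out, this says
$$\frac{1-mI}{4a}=2m\,\mathbb E[D^{-2}]-I=mH(a)-(m+1)I.$$
Inserting these two facts into (3), and then using (5), we obtain
$$\frac{G(\alpha)}{4\sqrt{a/m}}=\frac{4a(m-4)}k-1-\big(4a(m+1)-m\big)I=\frac{4a(m-4)}{k}-4amH(a)=-\frac{16am}{k}\,L'(1).$$
Therefore
$$G(\alpha)=0\iff L'(1)=0\iff H(a)=\frac{m-4}{m(m-2)}.$$

The function $H$ is strictly decreasing. By bounded convergence, it is continuous and tends to $0$ as $a\to\infty$. At $a=1$ we have $\mathbb E[D]=m+4$, so Jensen's inequality gives
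$$H(1)\ \ge\ \frac{m+6}{(m+4)^2}\ >\ \frac{m-4}{m(m-2)}\ >\ 0.$$
The middle inequality holds because $m(m-2)(m+6)-(m-4)(m+4)^2=4m+64$. So there is exactly one root, and it has $a>1$, that is, $\alpha>\sqrt{n^\star}$.

Fix this root from now on. Since $L$ is convex and $L'(1)=0$,
$$L(t)\ge L(1)\quad\text{for all real }t>0.\tag{6}$$

**2. The profile $s^\star$ is a Nash equilibrium.** Fix an agent $i$, let the others follow $s^\star$, and drop the subscript $i$ from her datasets. Put $\Delta=\bar Z-\bar Y$ and $\omega=k/(1+a\Delta^2)$. Both are functions of $(X,Z)$.

The mechanism splits the others' data without looking at its values. So for fixed $\mu$, the dataset $Z$ consists of $n^\star$ genuine samples, independent of $X$. Given $(X,Z)$, the $kn^\star$ points of $Z'$ are independent with law $\mathcal N(\mu,n^\star(1+a\Delta^2))$. Their total precision is $\omega$.

*2.1: Following the recommendation gives penalty $L(1)$.* Under $s_i^\star$,
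$$h^\star-\mu=\frac{(\bar X+\bar Z-2\mu)+\omega(\bar Z'-\mu)}{2+\omega}.$$
The means $\bar X$ and $\bar Z$ are independent $\mathcal N(\mu,1)$ variables. Hence $\bar X+\bar Z-2\mu$ and $\Delta=\bar Z-\bar X$ are independent $\mathcal N(0,2)$ variables. Given $(X,Z)$, the term $\omega(\bar Z'-\mu)$ has mean $0$ and variance $\omega$. Thus, for every $\mu$,
$$\mathbb E_\mu\big[(h^\star-\mu)^2\mid\Delta\big]=\frac{2+\omega}{(2+\omega)^2}=V_1(\Delta).$$
Averaging over $\Delta$ and adding the cost $1/m$ gives $p_i(M_{\rm C3D},s^\star)=L(1)$.

*2.2: Every strategy gives penalty at least $L(1)$.* Take any strategy $s_i$, and write $n_i=tn^\star$ with $t\ge0$. Let $\varepsilon>0$, give $\mu$ the prior $\mathcal N(0,1/\varepsilon)$, and set $\tau=t+\varepsilon$.

Everything the agent sees is a function of $(X,Z,Z')$. Once these data are fixed, so is $\omega$. The prior density times the likelihood is then a product of Gaussian factors in $\mu$, with total precision $\varepsilon+t+1+\omega$. Hence
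$$\operatorname{Var}(\mu\mid X,Z,Z')=V_\tau(\Delta).$$

Now condition on $X$ alone. Then $\bar Y$ is constant, $\mu$ is normal with variance $1/\tau$, and $\bar Z-\mu$ is an independent standard normal. So $\Delta$ has the conditional law of $b+W$, where $b$ depends only on $X$ and $W\sim\mathcal N(0,1+1/\tau)$.

For $r\ge0$, the probability $\Pr(|b+W|\le r)$ is largest at $b=0$. Indeed, it is even in $b$, and for $b\ge0$ its derivative is $\rho(b+r)-\rho(b-r)\le0$, where $\rho$ is the density of $W$. Thus $|\Delta|$ stochastically dominates $|W|$. Since $V_\tau(d)$ increases with $|d|$, inequalities (1) and (6) give
$$p_i\big(M_{\rm C3D},(s_i,s^\star_{-i})\big)\ \ge\ \mathbb E[V_\tau(\Delta)]+\frac tm\ \ge\ \mathbb E[V_\tau(W)]+\frac tm\ =\ L(\tau)-\frac\varepsilon m\ \ge\ L(1)-\frac\varepsilon m.$$
As $\varepsilon>0$ is arbitrary, (i) follows.

**3. Individual rationality.** By 2.1, identity (4), $L'(1)=0$ and $D\ge m$,
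$$p_i(M_{\rm C3D},s^\star)=\frac3m+(m-2)\,\mathbb E[D^{-2}]\ \le\ \frac3m+\frac{m-2}{m^2}\ <\ \frac4m.\tag{7}$$
Since $m>4$, this is below the benchmark $2/\sqrt m$ for working alone, which proves (ii).

**4. Approximate efficiency.** Summing (7) over the agents gives $P(M_{\rm C3D},s^\star)<4$. By (2), every mechanism and profile has social penalty at least $2$. This proves (iii) and completes the proof of Theorem 1. ∎

## 4 Conclusion

The guarantees of C3D follow from one convex function and one identity at its minimum. The identity also explains the constant 2. At the social optimum, each agent pays $1/m$ for data and incurs error $1/m$. Under C3D she pays the same for data, and the first-order condition fixes her error at $2/m+(m-2)\mathbb E[D^{-2}]$, which is less than $3/m$. It would be interesting to know whether a similar identity shortens the analysis for unequal costs in [3].

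## References

[1] Y. Chen, X. Zhu and K. Kandasamy. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023. arXiv:2306.06351.

[2] K. Kandasamy. Mechanism design for collaborative normal mean estimation. Slides, Stanford RAIN Seminar, April 15, 2024.

[3] A. Clinton, Y. Chen, X. Zhu and K. Kandasamy. Collaborative mean estimation among heterogeneous strategic agents: individual rationality, fairness, and truthful contribution. *ICML*, PMLR 267:11092–11141, 2025.

[4] K. Chen, A. Clinton and K. Kandasamy. Incentivizing truthful submissions in a data marketplace for mean estimation. arXiv:2502.16052, 2025.

[5] A. Clinton, T. Zeng, Y. Chen, X. Zhu and K. Kandasamy. A Cramér–von Mises approach to incentivizing truthful data sharing. *NeurIPS*, 2025. arXiv:2506.07272.

[6] E. L. Lehmann and G. Casella. *Theory of Point Estimation*, 2nd edition. Springer, 1998.

[7] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

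[8] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

[9] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
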